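# Random Orthogonal Search with Peaked and Cantor Distributions: How Fast Can a Parameterless, Memoryless Algorithm Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study random orthogonal search, which redraws one coordinate from a distribution determined by its bounds and current value, and keeps improvements. Its known versions (PROS, TROS and QROS) use peaked distributions, whose densities do not increase away from the current value. Let $n=\ln(1/\epsilon)$, where $\epsilon$ is the error tolerance. On additively separable Lipschitz functions with unimodal components in fixed dimension $D$, the best worst-case expected convergence time of peaked distributions is shown to be $Dn\exp(\Theta(\sqrt{\ln n\ln\ln n}))$. Hence, none of them converges linearly on this class. We then propose Cantor-Distributed Random Orthogonal Search (CROS), which changes only the distribution. Up to a term independent of $\epsilon$, CROS needs $O(Dn)$ expected evaluations, even if the components are unimodal only near their unique global minimizers. This order is optimal among comparison-based algorithms. On smooth strongly convex functions with condition number $\kappa$, separable or not, the corresponding bound is $O(D\kappa\ln^4(2D\kappa)\,n)$. All results assume exact real arithmetic.

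**Keywords:** global optimization; orthogonal search; parameterless; linear convergence; lower bounds; CROS

## 1. Introduction

A black-box optimization algorithm learns about its objective function only by evaluating it. Most fast algorithms keep an internal state, such as a step size, and have parameters that govern its update. Pure Random Orthogonal Search (PROS) [1] has neither. It redraws one coordinate uniformly and keeps the result if it is better.

Tong, Sung and Wong [2] observed that the distribution can depend on the current value of the coordinate without introducing a parameter. They proposed triangular and quadratic densities with their mode at that value (TROS and QROS), compared one-step improvement probabilities, and predicted diminishing gains from higher degrees. Their work leads to two questions. How fast can the best peaked distribution be? Can any distribution converge linearly, that is, in $O(\ln(1/\epsilon))$ expected evaluations?

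PROS, TROS and QROS have bounded densities, so they need $\Omega(D/\sqrt\epsilon)$ evaluations on the sphere function. Step distributions spread over all scales achieve $O(\ln^2(1/\epsilon))$ on suitably regular functions [3–5]. Dietzfelbinger et al. [6] proved this order optimal for one-dimensional search when the step distribution does not depend on the position. Linear convergence is known for algorithms that store a step size [7], or that use an iteration counter and a bound on the condition number [5]. As far as we know, neither question has been answered for position-dependent distributions.

In this paper, we answer both. Our contributions are as follows:

1. On the randomly shifted sphere, every peaked distribution loses an unbounded factor against linear convergence (Theorem 1). One fixed peaked distribution attains this factor, up to the constant in its exponent, on all additively separable Lipschitz functions with unimodal components (Theorem 2).
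2. CROS converges linearly, with the optimal dependence on $D$, on additively separable Lipschitz functions whose components are unimodal near their unique global minimizers (Theorem 3).
3. CROS converges linearly on smooth strongly convex functions over a box (Theorem 4). It also does so on functions whose only coordinatewise minimum is a smooth, nondegenerate, interior global minimum (Corollary 2).

Both constructions store information in the digits of the current point. This idea is known from memory-restricted search on bit strings [8]. The closest precedent is the Papillon network [9], where the address of a node determines the lengths of its links, giving logarithmic greedy routing on a ring of known size. The step sizes of CROS evolve by coordinatewise self-adaptation [10], with heavy tails in the spirit of [11].

### Problem Formulation

We minimize $f$ on $\Omega=[a_1,b_1]\times\cdots\times[a_D,b_D]$ under the following assumptions.

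**Assumption 1.** $f$ has a unique global minimizer $x^*$ in $\Omega$, with value $f^*$.

**Assumption 2.** $f$ is Lipschitz on $\Omega$, with an unknown constant $L$.

**Assumption 3.** Real numbers are represented and sampled exactly.

**Definition 1 (Sampling Policy).** A sampling policy is a Markov kernel $\pi$ on $[0,1]$. After an affine change of variable, it gives a distribution $\pi(a,b,c)$ on $[a,b]$ for each current value $c$.

**Algorithm 1: Random Orthogonal Search with Policy $\pi$**

```
Draw x uniformly from Ω
repeat
    Draw j uniformly from {1, ..., D}
    Draw r from π(a_j, b_j, x_j)
    Let y be x with coordinate j replaced by r
    if f(y) < f(x) then x ← y
until stopped
```

**Definition 2 (Convergence Time).** $T$ is the first iteration $t$ with $f(x^{(t)})-f^*\le\epsilon$.

An iteration that chooses $j$ is a *visit* to $j$. A function of one variable is *unimodal* if it strictly decreases up to its minimizer and strictly increases afterwards. The function $f$ is *additively separable* if $f(x)=\sum_jf_j(x_j)$. In that case, the coordinates, with time counted in visits, are one-dimensional searches independent of the order of the visits. The number $\nu$ of visits to a coordinate in $t$ iterations is binomial, so
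$$\mathbb E[e^{-\lambda\nu}]\le e^{-\lambda t/(2D)},\qquad 0\le\lambda\le1.\tag{1}$$

The *randomly shifted sphere* is $\|x-x^*\|^2$ on $[0,1]^D$, with $x^*$ uniform. Once its random seed is fixed, an algorithm that learns one comparison per iteration has fewer than $2^{t+1}$ possible iterates up to time $t$. Hence, $P\{T\le t\}\le2^{t+1}(2\sqrt\epsilon)^D$, which gives the known bound [12]
$$\mathbb E[T]=\Omega(D\ln(1/\epsilon)),\tag{2}$$
even with unlimited memory.

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $C_1,C_2,\ldots\ge1$ are fixed absolute constants. We write $z_\pm=\max\{\pm z,0\}$ and $S(n)=\sqrt{\ln n\ln\ln n}$. We use the standard *drift bound*: if a nonnegative process $Y_t$ has conditional expected decrease at least $d_t\ge0$ before a stopping time $\tau$, then $\mathbb E\sum_{t<\tau}d_t\le\mathbb E[Y_0]$.

## 2. Analysis of Random Orthogonal Search with Peaked Distributions

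**Definition 3 (Peaked Policy).** A policy is peaked if its proposal has the form $r=c+\xi Z$. Here, the law of $Z$ depends measurably on $c$, we have $c+Z\in[0,1]$, and $\xi$ is an independent uniform variable on $[0,1]$.

By Khinchine's theorem [13], these are exactly the distributions consisting of a possible atom at $c$ and a density that is non-decreasing before $c$ and non-increasing after it. They include PROS, TROS, QROS and all their analogues of higher degree.

### 2.1. A Lower Bound for All Peaked Policies

In this section, we show that a peaked policy cannot quickly find the scale at which progress is possible. Fix a peaked policy and an integer $n\ge3$. A positive $Z$ has *rank* $j$ if $2^{-j}<Z\le2^{1-j}$.

**Definition 4 ($k$-Walk).** The $k$-walk starts at $X_0=x$. At time $v\ge1$, it draws $Z_v$ and $\xi_v$ from the policy at $X_{v-1}$. It takes the step $\xi_vZ_v$ exactly when $Z_v$ is positive and has rank greater than $k$. Let $F_t(k,x)$ be the probability that it draws rank $k$ by time $t$, and let
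$$A_t=1+\sum_{k=1}^n\int_0^1F_t(k,x)\,dx.$$

All walks from $x$ are driven by the same random numbers. The walks with indices in $[k,k']$ then agree until a rank in $[k,k']$ is drawn, so
$$P\{\text{the $k$-walk draws a rank in $[k,k']$ by time }t\}\le\sum_{i=k}^{k'}F_t(i,x).\tag{3}$$

For $g\ge0$, let $\mathcal Mg(x)$ be the supremum of the averages of $g$ over subintervals of $[0,1]$ containing $x$. We have $g\le\mathcal Mg$ almost everywhere, and the Hardy–Littlewood inequality on the line gives $|\{\mathcal Mg>\lambda\}|\le2\lambda^{-1}\int g$. If $g\le1$, integration over $\lambda$ yields $\int\mathcal Mg\le1/n+2\ln n\int g$. Therefore,
$$\sum_{k=1}^n\int\mathcal MF_t(k,\cdot)\le2A_t\ln n.\tag{4}$$
Finally, suppose that a walk takes a step at time $v$ and that $X_{v-1}-x\le\lambda Z_v$. Averaging over $\xi_v$ gives
$$\mathbb E[g(X_v)\mid\text{past},Z_v]\le(\lambda+1)\mathcal Mg(x).\tag{5}$$

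**Lemma 1.** For integers $1\le s<t$,
$$A_t\le C\ln n\,\big(t^6A_s+(t/s)^2A_{t-s}\big).$$

**Proof.** Let $b=\lceil\log_2t\rceil$. In any walk, call time $0$ *fresh*. Call $v\ge1$ fresh if a step is taken at $v$ and its rank is at most $b$ greater than the rank of every earlier taken step. Freshness does not depend on $\xi_v$. At a fresh time $v\ge1$, all earlier steps are shorter than $4tZ_v$, so (5) holds with $\lambda=4t^2$.

Fix $x$ and $k\le n$, and suppose that the $k$-walk first draws rank $k$ at time $u\le t$. Let $j>k$ be the least rank taken before $u$, and let $\tau$ be the first time it is taken. Call a step *large* if it is taken by time $\tau$ and has rank at most $j+b$. Large steps occur at fresh times. We distinguish three cases.

*Case 1: no step is taken before $u$, or $j>n$.* The $k$-walk agrees with the $n$-walk before time $u$. Thus, $k$ is one of the at most $t$ ranks drawn by the $n$-walk. The probabilities of this case sum over $k$ to at most $t$.

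*Case 2: $j\le n$, and some large step occurs at most $s$ time units after an earlier fresh time.* The $k$-walk agrees with the $j$-walk before $\tau$. Hence, the following event $\mathcal E_j$ occurs: the $j$-walk draws a rank in $[j,j+b]$ within $s$ time units after a fresh time smaller than $t$. By (3), (5) and the Markov property, for almost every $x$,
$$P(\mathcal E_j)\le5t^3\sum_{i=j}^{j+b}\mathcal MF_s(i,\cdot)(x).$$
The $k$-walk also agrees with the $(j-1)$-walk before $u$. Given $j$ and the random numbers, there are therefore at most $t$ possible values of $k$. The probabilities of this case thus sum to at most $t\sum_{j\le n}P(\mathcal E_j)$. Integrate over $x$, using (4) for $i\le n$ and $F_s\le1$ for $i>n$. The result is at most
$$5t^4(b+1)(2A_s\ln n+b)\le Ct^6A_s\ln n.$$

*Case 3: neither case above holds.* Each large step occurs more than $s$ time units after the preceding fresh time, so there are at most $t/s$ large steps. Those before $\tau$ are shorter than $Z_\tau$, and the other steps before $\tau$ are shorter than $Z_\tau/t$. Hence, $X_{\tau-1}-x\le(t/s)Z_\tau$.

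Call a fresh time $v\ge1$ *isolated* if it comes more than $s$ time units after the preceding fresh time and $X_{v-1}-x\le(t/s)Z_v$. This property does not depend on $\xi_v$. There are at most $t/s$ isolated times up to $t$, and rank $k$ is drawn within $t-s$ time units after one of them. By (5), this case has probability at most $2(t/s)^2\mathcal MF_{t-s}(k,\cdot)(x)$. Summing over $k$ and applying (4) completes the proof. □

**Lemma 2.** For all large $n$, there is an integer $t$ with $\ln t=(1/8+o(1))S(n)$ such that $A_t\le\sqrt n$ for every peaked policy.

**Proof.** Let $K=\lceil(\ln n)^{1/4}\rceil$ and $y=2CK^2\ln n$, with $C$ from Lemma 1. Applying that lemma at times $2s,3s,\ldots,Ks$ gives $A_{Ks}\le y^K(Ks)^6A_s$. Since $A_1\le2$,
$$A_{K^p}\le2y^{Kp}K^{6p^2}.$$
For $p=\lfloor\frac12\sqrt{\ln n/\ln\ln n}\rfloor$, the logarithm of the right side is $(3/8+o(1))\ln n$. Take $t=K^p$. □

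**Theorem 1.** There is an absolute $\epsilon_0>0$ with the following property. For every $D$, every $\epsilon\le\epsilon_0$ and every peaked policy, even one chosen for this $D$ and $\epsilon$, the convergence time on the randomly shifted sphere satisfies
$$\mathbb E[T]\ge D\ln(1/\epsilon)\,\exp\!\big(S(\ln(1/\epsilon))/10\big).$$

**Proof.** We may assume $\mathbb E[T]<\infty$. Consider the first coordinate, count time in visits, and write $c^*=x_1^*$. Let $n=\lfloor\frac12\log_2(1/\epsilon)\rfloor$, and take $t$ from Lemma 2. Put $\delta_l=4^{-l}$, and let $\tau_l$ be the first time the distance to $c^*$ is at most $\delta_l$. We consider $1\le l\le n/4$, for which convergence cannot precede $\tau_{l+1}$.

Let $y_l$ be the position at time $\tau_l$. Let $R_l$ be the set of ranks within $2\log_2t+3$ of $2l$. For large $n$, we have $R_l\subseteq[1,n]$. Put
$$g_l=\sum_{i\in R_l}\big(F_t(i,\cdot)+\tilde F_t(i,\cdot)\big),$$
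where $\tilde F$ is defined as $F$ but for leftward walks. Lemma 2 applies to $\tilde F$ by reflection.

Suppose that $\delta_l/2\le c^*-y_l\le\delta_l$. Except with probability $1/t$, the next $t$ values of $\xi$ are all at least $t^{-2}$. On this event, until a rank in $R_l$ is drawn, these $t$ visits behave as follows:

- Leftward proposals are rejected.
- Ranks below $R_l$ give steps longer than $8\delta_l$, which are rejected.
- Ranks above $R_l$ give steps shorter than $\delta_l/(4t)$, which are accepted and keep the distance above $\delta_{l+1}$.

The search therefore follows the $(\min R_l)$-walk. By (3) and symmetry, whenever $|y_l-c^*|\ge\delta_l/2$, the conditional probability of $\tau_{l+1}-\tau_l\le t$ is at most $1/t+g_l(y_l)$.

Next, $P\{\tau_l\ge1\}\ge1/2$. On this event, condition on $c^*$, on $\tau_l$, on the earlier history and on the $Z$ drawn at time $\tau_l$. Then $y_l$ is uniform on a subinterval of $[c^*-\delta_l,c^*+\delta_l]$ that contains an endpoint of this window. Consequently, $|y_l-c^*|\ge\delta_l/2$ with conditional probability at least $1/3$. Also, the conditional mean of $g_l(y_l)$ is at most the value of $\mathcal Mg_l$ at that endpoint. Since $c^*$ is uniform,
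$$P\{\tau_{l+1}-\tau_l>t\}\ge\frac16-\frac1t-2\int\mathcal Mg_l.$$

Each rank lies in $O(\ln t)$ of the sets $R_l$. By (4) and Lemma 2,
$$\sum_l\int\mathcal Mg_l\le C\sqrt n\,\ln n\,\ln t=o(n).$$
The first coordinate thus needs at least $(1/24-o(1))nt$ visits in expectation. Each visit takes $D$ iterations in expectation, and the result follows. □

### 2.2. A Peaked Policy That Attains the Bound

In this section, we construct a policy that searches a tree for the right scale and records its findings in the digits of $c$. A digit can be written only if steps of its scale are accepted. Writing it destroys all later digits, so earlier stages of the search must be repeated.

Fix a sufficiently large integer $m$, and put
$$Q=m^7,\qquad\ell=\lceil2\log_2Q\rceil,\qquad h=\Big\lfloor\frac{\ln m}{2\ln\ln m}\Big\rfloor.$$
Then $(\ell+2)^h\le m$. Position $j$ is *marked* if the $j$-th base-$Q$ digit of $c$ equals $Q-1$.

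**Definition 5 (Move).** A rightward move at $j$ proposes $c+\xi Z$. If $j$ is marked, then $Z=Q^{-j}$. Otherwise, $Z$ is the distance to the next larger multiple of $Q^{1-j}$. If necessary, $Z$ is truncated to $1-c$.

An untruncated move has $Q^{-j}\le Z\le Q^{1-j}$ and two further properties.

- **(P1)** Any given later position is marked in the proposal with probability at most $2/Q$. Indeed, the corresponding set has density $1/Q$ and period at most $Z$.
- **(P2)** If $j$ is unmarked, the move preserves all earlier digits and multiplies the distance to the next multiple of $Q^{1-j}$ by $1-\xi$. Position $j$ is marked once this distance is at most $Q^{-j}$.

Number the nodes of the complete $m$-ary tree of height $h$ by $1,\ldots,N$ in post-order. Each subtree is then an interval of positions ending at its root. Given $c$, define three objects.

- The *path* starts at the root and repeatedly passes to the last marked child, as long as there is one.
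- The *list* contains, in increasing order, the children of path nodes that are not on the path. It has at most $hm$ entries.
- The *clock* is the least $a\in\{1,\ldots,hm\}$ with $N+a$ unmarked, or $hm$ if there is none. It *selects* entry $a$ of the list, or the last entry if the list is shorter.

The policy $\pi_m$ chooses a direction by a fair coin. Its rightward rule is as follows, and its leftward rule is the mirror image.

- With probability $m^{-6}$, make a *rare move*, at a position drawn uniformly from the path, the list and the clock positions $N+1,\ldots,N+hm$.
- With probability $m^{-2}$, make a *tick*, which is a move at $N+a$.
- Otherwise, move at the selected entry.

Each available rightward rare move has probability at least $m^{-8}$.

For a continuous unimodal $f$ on $[0,1]$, the set $\{y:f(y)<f(c)\}$ is an interval with endpoint $c$. We call its length the *width*. Put $w_m=2Q^{1-N-hm}$.

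**Lemma 3.** Suppose that the width is $w\ge w_m$. With probability at least $m^{-17}$, it falls to at most $(1-m^{-15})w$ within $m^5+2$ proposals of $\pi_m$. This remains true if other peaked proposals are interleaved, provided that they have $|Z|\ge w/(2Q^2)$ before truncation at the boundary.

**Proof.** Assume that the minimizer lies to the right. Call an accepted proposal a *hit* if its $Z$ before truncation is at least $w/(2Q^2)$. We *stop* at the first hit, or when the required width is reached.

If a hit occurs at width $w'$, its step $z$ is uniform on $(0,\min\{Z,w'\})$. The new width is at most $\max\{z,w'-z\}$. When $z$ lies in the middle half of its range, this is at most $(1-1/(8Q^2))w\le(1-m^{-15})w$. It therefore suffices to stop in time with probability at least $m^{-16}/2$.

Let $k$ be the least integer with $Q^{1-k}\le w/2$. Then $k\le N+hm$ and $Q^{-k}>w/(2Q^2)$. Before stopping, the following hold:

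- Leftward proposals are rejected.
- Rightward moves at positions $j\ge k$ are untruncated and accepted. If one passes the minimizer, the width is at most $w/2$ and we stop.
- Rightward moves at positions $j\le k$, and all interleaved proposals, are rejected or are hits.

In particular, a rightward move at $k$ is a hit. This settles the case in which $k$ is a clock position.

Otherwise, let $v_0=N,v_1,\ldots,v_p=k$ be the branch leading to $k$. The *depth* is the largest $i$ such that $v_i$ is on the path. At depth at least $p-1$, a rare move at $k$ is available. With probability at least $m^{-8}$, the first proposal is a rightward move at the root, and we condition on this. It remains to show that, with probability at least $1/2$, we stop or reach depth at least $p-1$ within the next $m^5$ proposals.

Call $v_1,\ldots,v_p$, their siblings and the clock positions *watched*. There are at most $2hm$ of them. Until the goal is reached, we exclude the following events:

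1. Another rare move is drawn. This has probability at most $1/m$.
2. A rightward move at some $j>k$ leaves a later watched position marked. By (P1), this has probability $O(m^5hm/Q)=O(h/m)$.
3. Some $\ell$ successive rightward moves at one position have $\prod(1-\xi)>1/Q$. By Markov's inequality, this has probability $O(m^5Q2^{-\ell})=O(m^{-2})$.
4. Among the rightward proposals made while the clock selects $v_{i+1}$, where $i$ is the current depth, one of the first $m$ is a tick. This has probability at most $1/m$.

We also exclude the event that the $m^5$ proposals contain fewer than $m^3/4$ rightward ticks. The excluded events have total probability $o(1)$, and the rest of the argument is deterministic.

Call an accepted move at a tree node a *tree move*. After a tree move, all clock positions are unmarked. By (P2), ticks preserve the path and the list, and they advance the clock one unit at a time, using at most $\ell$ ticks per unit. At depth $i<p-1$, the list contains $v_{i+1}$. All earlier entries are smaller than $k$, because the nodes in $[k,v_{i+1})$ are descendants of $v_{i+1}$. Moves at these entries are rejected unless we stop. Hence, the next tree move is at $v_{i+1}$, after at most $hm\ell$ ticks. This description is valid for the first $m$ tree moves after the initial one.

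We claim that, after any tree move, depth at least $i$ is reached within $E_i=(\ell+2)^i-1$ further tree moves, for $i\le p-1$. This is clear for $i=0$. For the induction step, note that only $v_1,\ldots,v_i$ are moved until depth at least $i$ is reached. Before the first move at $v_i$, and after each such move, depth at least $i-1$ is reached within $E_{i-1}$ tree moves.

The first move at $v_i$ leaves all later siblings of $v_1,\ldots,v_i$ unmarked. While this holds, a move at $v_{i'}$ with $i'\le i$ occurs only if $v_{i'}$ is unmarked, since it would otherwise be on the path. By (P2) and the exclusion of event 2, these siblings therefore stay unmarked. Moves at unmarked later positions only decrease the distance to the next multiple of $Q^{1-v_i}$. Thus, after at most $\ell$ further moves at $v_i$, this node is marked, and it joins the path as soon as $v_{i-1}$ does. The total is at most $(\ell+1)+(\ell+2)E_{i-1}=E_i$, as claimed.

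Since $E_{p-1}<m$, the goal is reached after at most $hm^2\ell<m^3/4$ ticks, and hence in time. □

We now remove the parameter $m$. Fix a large absolute integer $m_0$, and put $m_i=m_0^{2^i}$. The peaked policy $\pi^*$ uses $\pi_{m_i}$ with probability proportional to $m_i^{-6}$.

**Theorem 2.** Let $f$ be additively separable and $L$-Lipschitz on $[0,1]^D$, with unimodal components. If $L/\epsilon$ exceeds an absolute constant and $n=\ln(DL/\epsilon)$, then the policy $\pi^*$ satisfies
$$\mathbb E[T]\le Dn\exp(200\,S(n)).$$

**Proof.** Consider a coordinate of width $w$. Let $i$ be the least index with $w_{m_i}\le w$, and put $m=m_i$. Proposals with smaller indices have $|Z|\ge w/(2Q)$ before truncation, as Lemma 3 permits. With probability $1-O(1/m)$, index $i$ is used $m^5+2$ times within $m^{12}$ visits and before any larger index is used. Conditioning on the sequence of indices, we find that the width shrinks by the factor $1-m^{-15}$ within $m^{12}$ visits with probability at least $m^{-18}$.

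Let $\delta=e^{-n}$, and let $\bar m$ be the value of $m$ for $w=\delta$. Then $\mathbb E[w\mathbf 1\{w>\delta\}]$ shrinks by the factor $1-\bar m^{-33}$ every $\bar m^{12}$ visits. If all widths are at most $\delta$, the error is at most $\epsilon$. By (1),
$$P\{T>t\}\le2De^n\exp\!\big(-t/(2D\bar m^{45})\big),$$
so $\mathbb E[T]\le CDn\bar m^{45}$.

Finally, for large $n$, the inequality $\ln m\ge2S(n)$ implies $N\ge m^h\ge n^{4/3}$, and hence $w_m\le\delta$. Therefore, $\ln\bar m\le4S(n)$. □

**Corollary 1.** Fix $D$ and $L\ge2\sqrt D$. As $\epsilon\to0$, the best worst-case expected convergence time of a peaked policy on the class in Theorem 2 is
$$D\ln(1/\epsilon)\,\exp\!\Big(\Theta\big(\sqrt{\ln\ln(1/\epsilon)\,\ln\ln\ln(1/\epsilon)}\,\big)\Big).$$

**Proof.** The class contains all shifted spheres, so Theorems 1 and 2 apply. □

## 3. Modified Random Orthogonal Search with Cantor Distributions

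An accepted peaked proposal randomizes all digits finer than its step. To escape Theorem 1, we use proposals whose digits reveal the size of the step that produced them.

### 3.1. Cantor-Distributed Random Orthogonal Search (CROS)

**Definition 6 (Level).** The level $k(c)$ of $c\in[0,1]$ is the position of the last digit $1$ in its ternary expansion, taking the terminating expansion when there are two. It is $0$ if there is no last digit $1$.

A *cell of level $k$* is an interval $[(3i+1)3^{-k},(3i+2)3^{-k}]$ with $i\in\mathbb Z$. Its *Cantor distribution* appends independent fair digits from $\{0,2\}$ after position $k$ of the left endpoint. Almost surely, such a sample has level $k$, whereas a uniform sample has level $0$.

Define a probability distribution on the integers by
$$q(J)=\begin{cases}\dfrac2{(J+1)(J+2)(J+3)},&J\ge0,\\[3mm]\dfrac1{2\log_2(1+|J|)}-\dfrac1{2\log_2(2+|J|)},&J<0.\end{cases}$$
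It satisfies $\mathbb E[J_+]<\infty$ and $q(J)\ge1/(C(1+|J|)^3)$. For $J<0$, it also satisfies $q(J)\ge1/(C|J|\ln^2(1+|J|))$.

CROS is Algorithm 1 with the following policy.

**Algorithm 2: Sampling Policy of CROS on $[0,1]$**

```
input: the current value c
With probability 1/2, return a uniform sample
Draw J from q, and draw a side (left or right) by a fair coin
k' ← k(c) + J
I ← the nearest cell of level k' on that side at distance ≥ 3^(-k') from c
if k' ≥ 1 and I ⊆ [0,1] then return a Cantor sample from I
else return a uniform sample
```

CROS has nothing to tune and stores only $x$. It is invariant under strictly increasing transformations of $f$ and under rescaling of individual coordinates.

### 3.2. Analysis of a Single Visit

For a coordinate $j$, define
$$e=|x_j-x_j^*|,\qquad\sigma=(b_j-a_j)3^{-k},\qquad G=\log_3(e/\sigma),$$
where $k$ is the level of $x_j$ after normalization to $[0,1]$. The proposals have no atoms, so $e>0$ almost surely. The mismatch between $\sigma$ and $e$ is measured by
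$$V(G)=G_++(3/2)^{G_-}.$$
Primes denote the same quantities at the proposal. A Cantor proposal has $\sigma'=3^{-J}\sigma$ and step length in $[\sigma',5\sigma']$. We put $J=0$ when no $J$ is drawn.

**Lemma 4.** Every proposal satisfies $G'_+\le G_++J_++2$. Given the type of proposal, $J$ and the side, $\mathbb E[(3/2)^{G'_-}]\le C$. Consequently,
$$\mathbb E\big[(V(G')-V(G))_+\big]\le C_1.$$
Initially, $\mathbb E[V(G)]\le C$.

**Proof.** A uniform proposal has $G'\le0$. A Cantor proposal has $e'/\sigma'\le3^{G+J}+5$. This proves the first claim.

For an integer $u\ge0$, an interval of length $2\cdot3^{-u}$ meets at most two of the $2^u$ basic intervals of generation $u$ of the Cantor set. Hence, $P\{G'\le-u\}\le2\cdot2^{-u}$. The same bound holds for uniform samples, including the initial point. The remaining claims follow. □

**Lemma 5.** Let $0<s\le e$, and suppose that every nonzero step of length at most $s$ towards $x_j^*$ is accepted. Put $\beta=\log_3(5e/s)$ and $J^*=\lceil\beta-G\rceil$.

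1. A draw towards $x_j^*$ with $J\ge J^*$ is accepted, has length at most $s$, and gives $G'\le G+J$. If $J=J^*$, its length is at least $s/15$.
2. If $G\ge2\beta$, such a draw with $J\le-G/4$ occurs with probability at least $1/(C\ln^2G)$.
3. If $|G|\ge2\beta$, the expected change of $V$ at the visit is at most $C_2-\sqrt{V(G)}/C_2$.

**Proof.** If $J\ge J^*$, then $\sigma'=e\,3^{-G-J}\le s/5$. The cell therefore has positive level and lies between $x_j$ and $x_j^*$. If $J=J^*$, then $\sigma'\ge s/15$. This proves part 1.

For part 2, sum $q(J)/4$ over the at least $G/8$ integers in $[-G/2,-G/4]$.

For part 3, first let $G\ge2\beta$. On the event in part 2, the mean of $V(G')$ is at most $3G/4+C$. Using Lemma 4 outside this event, the expected change is at most $C-G/(C\ln^2G)$.

Now let $G\le-2\beta$. Then $0<J^*\le2|G|$, so the draw with $J=J^*$ towards $x_j^*$ has probability at least $1/(C|G|^3)$. On this event, the mean of $V(G')$ is at most $|G|+C$. The expected change is thus at most $C-(3/2)^{|G|}/(C|G|^3)$. Both bounds imply part 3. □

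### 3.3. Additively Separable Functions

**Theorem 3.** Let $f$ be additively separable and satisfy Assumptions 1 and 2. Suppose that each $f_j$ is unimodal on a neighborhood of $x_j^*$ in $[a_j,b_j]$. Then, for $0<\epsilon\le1$, CROS satisfies
$$\mathbb E[T]\le CD\ln(1/\epsilon)+C_f,$$
where $C_f$ does not depend on $\epsilon$. If every $f_j$ is unimodal on its whole interval, $C_f$ depends only on $D$, $L$ and $\Omega$.

**Proof.** Fix $j$ and count time in visits. Choose a sublevel set of $f_j$ that is an interval of positive length on which $f_j$ is unimodal. Because of the uniform proposals, the time $\tau$ at which the search enters this set has finite mean. By Lemma 4, the mean of $V$ at time $\tau$ is at most $C+C_1\mathbb E[\tau]$. If $f_j$ is unimodal everywhere, we take $\tau=0$.

After $\tau$, Lemma 5 applies with $s=e$. There is therefore an absolute constant $V^*$ such that $V$ has expected decrease at least $\sqrt V/C$ whenever $V>V^*$. By concavity, $\sqrt V$ then has expected decrease at least $1/C$. Let $\rho$ be the time needed to reach $\{V\le V^*\}$ from a value $V_0$. As in the polynomial drift method [14], two applications of the drift bound give
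$$\mathbb E[\rho]\le C\sqrt{V_0},\qquad\mathbb E[\rho^2]\le2\,\mathbb E\sum_{t<\rho}(\rho-t)\le C\,\mathbb E\sum_{t<\rho}\sqrt{V_t}\le CV_0.$$

A *cycle* starts in $\{V\le V^*\}$ and ends at the next return to this set. By Lemma 4 and the last inequality, its length has second moment at most $C$. By Lemma 5, with probability at least $1/C$, it begins with a *contraction*, which is a step that multiplies $e$ by at most $14/15$ without crossing $x_j^*$.

A *block* consists of consecutive cycles up to and including the first one that begins with a contraction. The number of cycles in a block has a geometric tail. By Minkowski's inequality, the length of a block has conditional second moment at most $C$.

On each side of $x_j^*$, the successive distances of the iterates never increase. After $2n$ blocks, at least $n$ contractions have occurred on one side. Hence, for a suitable $n\le15\ln(1/\epsilon)+C_f$, the error of $f_j$ is then at most $\epsilon/D$.

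The total length of these blocks is at most $Cn$ plus a martingale term with second moment at most $Cn$. Let $N_j$ be the number of visits needed by coordinate $j$. Then
$$\mathbb E\big[\max_jN_j\big]\le Cn+CD\sqrt n+C_f\le C\ln(1/\epsilon)+C_f,$$
after enlarging the constants. By (1), visiting every coordinate $N$ times takes at most $CD(N+\ln2D)$ iterations in expectation. The result follows. □

By (2), the order $D\ln(1/\epsilon)$ is optimal. On this class, memory and tuning can therefore improve the leading term for a comparison-based algorithm by at most an absolute constant factor.

### 3.4. Non-Separable Functions

Without separability, the step size of a coordinate can become very small while its partial derivative is near zero, although the coordinate must move again later. The proof below weights each mismatch by the contribution of its coordinate to the error.

**Theorem 4.** Let $f:\mathbb R^D\to\mathbb R$ be $\mu$-strongly convex with $\Lambda$-Lipschitz gradient. Put $\kappa=\Lambda/\mu$ and $\Delta_{\max}=\max_\Omega f-f^*$. For every box $\Omega$ and every $\epsilon>0$, CROS satisfies
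$$\mathbb E[T]\le CD\kappa\ln^4(2D\kappa)\,\ln(2+\Delta_{\max}/\epsilon).$$
The minimizer may lie on the boundary of $\Omega$.

**Proof.** Write $\Delta=f(x)-f^*$ and
$$g_j=\partial_jf(x)\operatorname{sign}(x_j-x_j^*),\qquad g_j^*=|\partial_jf(x^*)|,\qquad W_j=g_j^*e_j+\tfrac\mu2e_j^2.$$
Optimality on the box gives $\partial_jf(x^*)(x_j-x_j^*)=g_j^*e_j$. Call $j$ *active* if $g_j\ge\mu e_j/2$. Then
$$\sum_jW_j\le\Delta,\qquad\sum_{j\text{ active}}g_je_j\ge\Delta,\qquad\sum_j(g_j-g_j^*)^2\le2\Lambda\Delta.\tag{6}$$
The first two inequalities follow from strong convexity at $x^*$ and at $x$, respectively. The third follows from [15, Theorem 2.1.5], which gives
$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2\Lambda\big(\Delta-\langle\nabla f(x^*),x-x^*\rangle\big).$$

For active $j$, put $s_j=\min\{e_j,g_j/\Lambda\}\ge e_j/(2\kappa)$. A step of length $z\le s_j$ towards $x_j^*$ lowers $f$ by at least $g_jz/2$. Thus, Lemma 5 applies with $\beta\le\log_3(10\kappa)$.

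Let $B=K_2\ln(2D\kappa)$ and $M=K_1\kappa B^2$. The absolute constant $K_1\ge64$ is fixed in Step 2. We then take the absolute constant $K_2$ so large that
$$B\ge2\log_3(10\kappa),\qquad3^{-B}MB\le1,\qquad(3/2)^{B/2}/C_2-C_2\ge4C_1D.\tag{7}$$
The constants $C_3$ and $C_4$ below do not depend on $K_1$ or $K_2$.

Call $j$ *stray* if $G_j<-B$ or $G_j>2^B$. By Lemma 5 and (7), a visit to an active stray coordinate lowers $V(G_j)$ by at least $4C_1D$ in expectation.

*Step 1: a weighted penalty.* Define
$$\varphi(G)=M\ln\!\Big(1+\frac{(\min\{G,2^B\}-B)_+}M\Big).$$
This function is non-decreasing and $1$-Lipschitz. It vanishes for $G\le B$ and is at most $MB$.

If $\varphi(G_j')>0$, then $e_j'\le e_j+5\cdot3^{-B}e_j'$, so $W_j'\le(1+C3^{-B})W_j$. Lemma 4 gives $\varphi(G_j')\le\varphi(G_j)+J_++2$. Together with (7), these imply
$$\mathbb E\big[(W_j'\varphi(G_j')-W_j\varphi(G_j))_+\big]\le C_3W_j.\tag{8}$$

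At a visit to $j$, let $P_j$ be the expected decrease of $f$. Let $R_j$ be the expected negative part of the change of $W_j\varphi(G_j)$. Both are nonnegative. Suppose that $j$ is active and not stray, and put $\gamma=\max\{G_j,B\}$. We claim that
$$P_j\ge\frac{g_js_j}{C_4\gamma B^2},\qquad\text{and}\qquad R_j\ge\frac{W_j\min\{G_j,M\}}{C_4B^2}\quad\text{if }G_j>2B.\tag{9}$$

Indeed, Lemma 5 gives $P_j\ge q(J^*)g_js_j/120$. If $G_j\le2B$, then $|J^*|\le2B$. Otherwise, $-G_j\le J^*<0$ and $G_j\le2^B$. The lower bounds on $q$ give the first inequality.

For the second, part 2 of Lemma 5 gives an accepted step with $G_j'\le3G_j/4$ and $W_j'\le W_j$, with probability at least $1/(CB^2)$. Moreover,
$$\varphi(G_j)-\varphi(3G_j/4)\ge\frac{G_j}4\cdot\frac M{M+G_j}\ge\frac{\min\{G_j,M\}}8.$$

*Step 2: each active coordinate that is not stray makes progress or lowers its penalty.* Put $\theta=1/(8C_3)$, $K_1=8C_4/\theta$ and $\alpha=C_4MB^2$. For such a coordinate, we show that
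$$g_je_j\le\alpha P_j+\theta R_j+\frac{W_j}8+\frac{(g_j-g_j^*)^2}{16\Lambda}.\tag{10}$$

If $G_j>M$, then (9) gives $\theta R_j\ge8\kappa W_j\ge g_j^*e_j+4\Lambda e_j^2$. Inequality (10) follows from
$$(g_j-g_j^*)e_j\le\frac{(g_j-g_j^*)^2}{16\Lambda}+4\Lambda e_j^2.$$

If $G_j\le M$, put $\lambda=M/\gamma\ge1$. For either value of $s_j$,
$$g_je_j\le\lambda g_js_j+\frac{\Lambda e_j^2}{4\lambda}\le\alpha P_j+\frac{W_j\gamma}{K_1B^2}.$$
The last term is at most $W_j/8$ if $G_j\le2B$, and at most $\theta R_j$ otherwise. This proves (10).

*Step 3: the potential.* Let
$$\Phi=\alpha\Delta+\theta\sum_jW_j\varphi(G_j).$$
Then $\alpha\Delta\le\Phi\le2\alpha\Delta$. By (6) and (8), the expected change of $\Phi$ in one iteration is at most
$$\frac1D\Big(\frac\Delta8-\sum_j(\alpha P_j+\theta R_j)\Big).$$
This is always at most $\Delta/(8D)$. If no active coordinate is stray, (6) and (10) show that the sum is at least $3\Delta/4$. The expected change is then at most $-\Delta/(2D)$.

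Now define
$$Y=6\alpha\ln\!\Big(1+\frac\Phi{\alpha\epsilon}\Big)+\frac1{2C_1D}\sum_jV(G_j).$$
Before time $T$, we have $\alpha\Delta\le\Phi+\alpha\epsilon\le3\alpha\Delta$. Concavity of the logarithm and Lemma 4 give the following bounds.

- If no active coordinate is stray, the two terms of $Y$ have expected changes at most $-1/D$ and $1/(2D)$.
- Otherwise, their expected changes are at most $1/D$ and $1/(2D)-2/D$.

In both cases, $Y$ decreases by at least $1/(2D)$ in expectation. From any point with all $e_j>0$, the drift bound gives
$$\mathbb E[T]\le12\alpha D\ln(1+2\Delta/\epsilon)+\sum_jV(G_j).\tag{11}$$
Finally, $\alpha\le C\kappa\ln^4(2D\kappa)$, and the initial mean of the last sum is at most $CD$. □

**Definition 7 (Coordinatewise Minimum).** A point is a coordinatewise minimum if no change of a single coordinate within $\Omega$ lowers $f$.

No random orthogonal search can leave such a point. Convergence from every starting point therefore requires $x^*$ to be the only one.

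**Corollary 2.** Let $f$ be continuous, and let $x^*$ be its only coordinatewise minimum. Suppose that $x^*$ is interior and that $f$ is twice continuously differentiable near $x^*$, with positive definite Hessian $H$ at $x^*$. Let $\kappa^*$ be the infimum of the condition numbers of $AHA$ over positive diagonal matrices $A$. Then, for $0<\epsilon\le1$, CROS satisfies
$$\mathbb E[T]\le CD\kappa^*\ln^4(2D\kappa^*)\ln(1/\epsilon)+C_f,$$
where $C_f$ does not depend on $\epsilon$.

**Proof.** After rescaling the coordinates, $H$ has condition number at most $2\kappa^*$. Let $p$ be the quadratic Taylor polynomial of $f$ at $x^*$. Let $\chi$ be a smooth, compactly supported function equal to $1$ near $0$, and put
$$\tilde f=p+\chi\big((x-x^*)/\delta\big)(f-p).$$
As $\delta\to0$, the Hessian of $\tilde f$ tends uniformly to $H$. For small $\delta$, the function $\tilde f$ therefore satisfies the hypotheses of Theorem 4 with $\kappa\le3\kappa^*$.

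For small $\eta>0$, the sublevel sets of $f$ and $\tilde f$ at $f^*+\eta$ coincide, and the two functions agree on this set. Inside it, CROS makes the same decisions for both.

On the compact set $\{f\ge f^*+\eta\}$, the expected decrease due to uniform proposals is continuous and positive. The time $\tau$ needed to enter the sublevel set thus has finite mean. By Lemma 4, the mean of $\sum_jV(G_j)$ at time $\tau$ is at most $CD+C_1\mathbb E[\tau]$. Apply (11) from that time. □

## 4. Benchmark Problems

We report no numerical experiments, but the theorems cover several standard benchmarks. Theorem 3 applies to the Sphere and Ellipsoid functions and to the multimodal Rastrigin function. Theorem 4 applies to Schwefel 1.2, which is a positive definite quadratic. Corollary 2 applies to the Zakharov function on boxes containing its minimizer in their interior.

On each of these problems, in fixed dimension, CROS needs $O(\ln(1/\epsilon))$ expected evaluations. PROS, TROS and QROS need $\Omega(\epsilon^{-1/2})$, because they must hit an interval of length $O(\sqrt\epsilon)$ using a bounded density.

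## 5. Future Work

Three questions remain. First, the constants in the exponents of Theorems 1 and 2 are far apart, and we do not know whether the factor $\ln^4(2D\kappa)$ in Theorem 4 can be removed. Second, Theorem 1 concerns policies that read only the coordinate being changed, as PROS, TROS and QROS do. A peaked policy that reads the whole vector might use other coordinates as storage. Third, the policy $\pi^*$ is only a theoretical construction, whereas CROS is simple to sample with finitely many ternary digits. Its behavior in finite precision and on small budgets has not been studied here.

## 6. Conclusions

In this paper, we determine how much the sampling distribution can accelerate random orthogonal search on additively separable Lipschitz functions with unimodal components. Peaked distributions can pass the $\ln^2(1/\epsilon)$ barrier of position-independent search, but they cannot reach linear convergence. Cantor distributions reach the optimal order $D\ln(1/\epsilon)$. The same algorithm converges linearly on smooth strongly convex functions over a box, with no parameter and no state other than the current point.

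## References

1. Plevris, V.; Bakas, N.P.; Solorzano, G. Pure Random Orthogonal Search (PROS): A plain and elegant parameterless algorithm for global optimization. *Appl. Sci.* **2021**, *11*, 5053.
2. Tong, B.K.-B.; Sung, C.W.; Wong, W.S. Random orthogonal search with triangular and quadratic distributions (TROS and QROS): Parameterless algorithms for global optimization. *Appl. Sci.* **2023**, *13*, 1391.
3. Tikhomirov, A.S. On the convergence rate of the Markov homogeneous monotone optimization method. *Comput. Math. Math. Phys.* **2007**, *47*, 780–790.
4. Rowe, J.E.; Hidović, D. An evolution strategy using a continuous version of the Gray-code neighbourhood distribution. In *Proc. GECCO*, 2004; pp. 725–736.
5. Golovin, D.; Karro, J.; Kochanski, G.; Lee, C.; Song, X.; Zhang, Q. Gradientless descent: High-dimensional zeroth-order optimization. In *Proc. ICLR*, 2020; arXiv:1911.06317.
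6. Dietzfelbinger, M.; Rowe, J.E.; Wegener, I.; Woelfel, P. Tight bounds for blind search on the integers and the reals. *Combin. Probab. Comput.* **2010**, *19*, 711–728.
7. Morinaga, D.; Fukuchi, K.; Sakuma, J.; Akimoto, Y. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467.
8. Doerr, C.; Lengler, J. OneMax in black-box models with several restrictions. *Algorithmica* **2017**, *78*, 610–640.
9. Abraham, I.; Malkhi, D.; Manku, G.S. Papillon: Greedy routing in rings. arXiv:cs/0507034.
10. Schwefel, H.-P. *Numerical Optimization of Computer Models*; Wiley, 1981.
11. Doerr, B.; Le, H.P.; Makhmara, R.; Nguyen, T.D. Fast genetic algorithms. In *Proc. GECCO*, 2017; arXiv:1703.03334.
12. Teytaud, O.; Gelly, S. General lower bounds for evolutionary algorithms. In *Proc. PPSN IX*, 2006; pp. 21–31.
13. Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed.; Wiley, 1971; Section V.9.
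14. Jarner, S.F.; Roberts, G.O. Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.* **2002**, *12*, 224–247.
15. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer, 2004.
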